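\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym,times}

\title{Multi-Criteria Maximum ATSP via Half-Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\pf}{\noindent{\bf Proof.~}}
\newcommand{\eop}{\hfill $\Box$\medskip}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time $0.71$-approximation algorithm for the maximum asymmetric TSP with any fixed number of nonnegative weight functions. The best earlier ratio known to us is $1/2$, achieved by a randomized algorithm. When the number $k$ of weight functions is part of the input, we obtain the same ratio up to an additive loss, in each function, of $O(\log 2k)$ times its largest edge weight. The algorithm rounds one fractional solution twice, first to a matching and then to a cover with half-edges that evades this matching. It repairs their union, path-2-colors it and merges the two color classes into one set of paths that is heavy in all weight functions at once.
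\end{abstract}

\section{Introduction}

In the multi-criteria maximum asymmetric traveling salesman problem (multi-criteria Max ATSP) the input is a complete loopless directed graph $G=(V,E)$ on $n$ vertices, with $k$ nonnegative rational weight functions $w_1,\dots,w_k$ on its edges. One tour has to be heavy with respect to all of them. We say that a tour $T$ {\bf\em meets the targets} $\tau_1,\dots,\tau_k$ if $w_i(T)\ge\tau_i$ for every $i$. A $\rho$-approximation algorithm receives the targets and either returns a tour that meets $\rho\tau_1,\dots,\rho\tau_k$ or correctly reports that no tour meets $\tau_1,\dots,\tau_k$. For fixed $k$, running it on a geometric grid of targets gives a $(\rho-\varepsilon)$-approximate Pareto curve \cite{PY}.

For $k=1$ the ratio $2/3$ was obtained by Kaplan, Lewenstein, Shafrir and Sviridenko \cite{KLSS}, and again by Paluch, Elbassioni and van Zuylen \cite{PEZ}, who introduced half-edges. Paluch announced the ratio $3/4$ in the preprint \cite{Pal34} and later gave a simpler version with ratio $7/10$ \cite{Pal710}. For one function with values zero and one, the ratio $3/4$ is due to Bl\"aser \cite{B34}. Paluch \cite{Pal01} obtained it combinatorially, from a matching and a cycle cover that evades it. That paper is our starting point.

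The known guarantees for several functions are much weaker. For fixed $k$, Bl\"aser, Manthey and Putz \cite{BMP} gave the ratio $1/(k+1)-\varepsilon$. Manthey \cite{Man} improved it to $1/2-\varepsilon$, and Gla{\ss}er, Reitwie{\ss}ner and Witek \cite{GRW} to $1/2$. These algorithms are randomized. A deterministic algorithm with ratio $1/(4k-2)-\varepsilon$ appears in \cite{ManDet}. For the minimization problem with lengths one and two and fixed $k$, Manthey and Ram \cite{MR} gave a randomized $3/2$-approximation.

One obstacle to carrying over the single-criterion algorithms is their last step. They color a multigraph so that each color class is a {\bf\em path set}, i.e., the edge set of a collection of vertex-disjoint directed paths, and keep the heaviest class. With several weight functions there is no heaviest class.

\medskip
{\bf Our approach and results.} We first build a multigraph of maximum degree three from a matching $M$ and a cover with half-edges that evades $M$. In \cite{Pal01} troublesome 2-cycles are removed by reversing edges, which costs nothing when the two directions have equal weights. For arbitrary weights we derive both $M$ and the cover from the same fractional solution. The gains and losses from reversing edges of $M$ then cancel, in each weight function separately. The other troublesome 2-cycles do cause a loss. We bound it with a rounding procedure that preserves many linear functions and also limits the weight of 2-cycles.

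We then color the multigraph with two path sets and merge them. The key observation is that, in a multigraph of maximum degree three, all cycles can be excluded by pairwise conflicts that form a graph with at most one cycle in each component. Such a graph is easy to cut into small pieces, so we can keep almost half of every weight function.

Let $\mu_i=\max_{e\in E}w_i(e)$, and note that $27/38>0.71$.

\begin{theorem}\label{many}
For every fixed $\varepsilon\in(0,1/2)$ there are a constant $c$ and a deterministic polynomial-time algorithm with the following property. Given an instance of multi-criteria Max ATSP, where $k$ is part of the input, and targets $\tau_1,\dots,\tau_k$, it either correctly reports that no tour meets the targets or returns a tour $T$ with
\[
w_i(T)\ \ge\ \Big(\frac{27}{38}-\varepsilon\Big)\tau_i-c\,\mu_i\log 2k\qquad\text{for all } i.
\]
\end{theorem}

\begin{theorem}\label{fixed}
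For every fixed $k$ and $\varepsilon\in(0,1/2)$, multi-criteria Max ATSP has a deterministic polynomial-time $(27/38-\varepsilon)$-approximation algorithm.
\end{theorem}

Some additive term is necessary in Theorem \ref{many} unless P${}={}$NP. Given a digraph, let $w_v$ be the indicator of its edges leaving $v$, and let all targets be one. Any positive ratio without an additive term would decide whether the digraph is Hamiltonian.

\begin{corollary}\label{minmax}
Suppose that $G$ has $k$ rational length functions with values in $[1,2]$, where $k$ is bounded by a fixed polynomial in $n$. The problem of finding a tour that minimizes the largest of its $k$ lengths has a deterministic polynomial-time $1.29$-approximation algorithm.
\end{corollary}

We do not reach the ratio $3/4$ for arbitrary weights, even for $k=1$. We do approach it under a condition on opposite edges. The condition holds, in particular, for one function with values zero and one.

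\begin{theorem}\label{special}
Suppose that for all distinct $u,v$ the vectors $(w_i(u,v))_{i\le k}$ and $(w_i(v,u))_{i\le k}$ are equal or one of them is zero. Then Theorem \ref{many} holds with $3/4$ in place of $27/38$.
\end{theorem}

The proofs use two known results: the path-2-coloring lemma of Kosaraju, Park and Stein \cite{KPS,B1} and the ellipsoid method \cite{GLS}. The latter is applied in the round-or-cut manner of \cite{CFLP}. Combining a cycle cover with a matching is also the approach of \cite{KPS,B1,LS}. Roundings of matchings that approximately preserve several linear functions are known from \cite{CVZ,GRSZ}. Our rounding follows them in cutting alternating paths. It uses a potential function of the kind familiar from approachability \cite{Bla} and from packing and covering algorithms \cite{You}.

\section{Rounding with many weight functions}

For a function $u$ on a finite set $U$, we write $u(S)=\sum_{e\in S}u(e)$ for $S\subseteq U$ and $u(z)=\sum_{e\in U}u(e)z_e$ for $z\in\mathbb R^U$. We identify sets with their incidence vectors.

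\begin{definition}\label{local}
A family $\cS$ of subsets of $U$ is {\bf\em local} if it contains $\emptyset$, membership in it can be tested in polynomial time, and the following holds for every $\delta\in(0,1)$, with a bound $B$ that depends only on $\delta$. For all $S,T\in\cS$ there is a random list $S_1,S_2,\dots$ of at most $|U|$ members of $\cS$ such that
\begin{itemize}
\item[(i)] $S_r\subseteq S\cup T$ and $|S_r\triangle S|\le B$ for every $r$;
\item[(ii)] every element belongs to at most six of the sets $S_r\triangle S$;
\item[(iii)] every element is regular with probability at least $1-\delta$. Here an element of $S\triangle T$ is {\bf\em regular} if it belongs to exactly one of the sets $S_r\triangle S$, and any other element is regular if it belongs to none.
\end{itemize}
\end{definition}

The random list is used only in the analysis. We call an undirected graph {\bf\em thin} if its maximum degree is at most three and each of its components contains at most one cycle.

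\begin{fact}\label{thin}
Let $\Gamma$ be a graph in which the union of any two independent sets induces a thin subgraph. Then the independent sets of $\Gamma$ form a local family.
\end{fact}

\pf
Let $\Lambda=\Gamma[S\triangle T]$ and $L=\lceil 2/\delta\rceil$. We choose a random set $R$ of vertices of $\Lambda$. First, from each cycle longer than $L$ we put one uniformly random vertex into $R$. Each component of what remains is rooted at its cycle, if it has one, and otherwise at an arbitrary vertex. We pick $s\in\{1,\dots,L\}$ uniformly and add to $R$ every vertex whose distance from the root is positive and congruent to $s$ modulo $L$. A vertex is in $R$ with probability at most $2/L\le\delta$. Each component of $\Lambda-R$ has at most $L3^L$ vertices.

Every component $K$ of $\Lambda-R$ gives one member of the list. We remove from $S$ its vertices that lie in $K$ or have a neighbor in $K$, and we add $T\cap K$. The result is independent. Vertices of $S\cap T$ have no neighbors in $S\cup T$, so they are not removed. Hence at most $4L3^L$ vertices change. A vertex of $R$ is changed by at most three components, and every other vertex is regular.
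\eop

In particular, the matchings of a graph form a local family (take the line graph for $\Gamma$). So do all subsets of a set.

Let $\cP$ be a collection of pairwise disjoint two-element subsets of $U$, called {\bf\em pairs}. For a function $\theta$ on $\cP$, let $\theta(S)$ be the sum of $\theta(P)$ over the pairs $P\subseteq S$. A {\bf\em cut} for a vector $z$ is a linear inequality that is violated by $z$ and satisfied by every $T\in\cS$ that contains no pair.

\begin{lemma}\label{round}
Fix a rational $\eta\in(0,1]$. Suppose that we are given a local family $\cS$, a collection of pairs $\cP$, and the following rational data:
\begin{itemize}
\item a vector $z\in[0,1]^U$ with $z_e+z_f\le1$ for every $\{e,f\}\in\cP$;
\item for $j=1,\dots,d$, functions $u_j:U\to[0,1]$ and $\theta_j$ on $\cP$ with $0\le\theta_j(\{e,f\})\le u_j(e)+u_j(f)$.
\end{itemize}
In deterministic polynomial time we can find either a cut for $z$ or a set $S\in\cS$ such that, for all $j$,
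\begin{align}
|u_j(S)-u_j(z)|&\le \eta u_j(z)+O_\eta(\log 2d),\label{lin}\\
\theta_j(S)&\le\sum_{\{e,f\}\in\cP}\theta_j(\{e,f\})\frac{2z_ez_f}{1+z_e+z_f}+\eta u_j(z)+O_\eta(\log 2d).\label{quad}
\end{align}
\end{lemma}

\pf
We may assume $U\ne\emptyset$. Put $J=\lceil4/\eta\rceil$, $\delta=\eta/(1248(J+1))$ and $D=d(2J+4)$. Let $q$ be the least positive integer with $D(1-\delta)^{q-1}\le\delta$. Take $B$ from Definition \ref{local}, and put
\[
A=4Bq/\delta=O_\eta(\log2d),\qquad N_j=u_j(z)+A.
\]

{\em Deviations.} For $h=0,\dots,J$, let $\cP_h$ consist of the pairs with $\lfloor J(z_e+z_f)\rfloor=h$, and let $r_h=1+h/J$. Let $\theta_{jh}$ equal $\theta_j$ on $\cP_h$ and zero on the other pairs. Define $v_{jh}(e)=\theta_{jh}(\{e,f\})z_f$ if $e$ belongs to a pair $\{e,f\}$, and $v_{jh}(e)=0$ otherwise. The assumption on $\theta_j$ gives
\begin{equation}\label{aux}
v_{jh}(X)\le u_j(X)+u_j(z)\quad\text{for }X\subseteq U,\qquad \sum_h v_{jh}(z)\le2u_j(z).
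\end{equation}
The {\em deviations} are the following $D$ functions of $S$:
\[
\pm\frac{2(u_j(S)-u_j(z))}{N_j},\qquad
\frac{2(v_{jh}(S)-v_{jh}(z))}{N_j},\qquad
\frac{\theta_{jh}(S)-v_{jh}(z)/r_h}{N_j}.
\]
Those of the first two kinds are affine in $S$. Let $\gamma(S)\ge0$ be the largest deviation. Changing at most $B$ elements changes a deviation by at most $4B/A=\delta/q$. If $\gamma(S)\le3$, then all deviations are at least $-4$ by (\ref{aux}), and $u_j(S)\le\frac52N_j$.

{\em The algorithm.} With sums running over all deviations $g$, define
\[
\Psi(S)=\sum_g(5+g(S))^q,\qquad Z(S)=\sum_g(5+g(S))^{q-1}.
\]
We start from $S=\emptyset$. As long as some $S'\in\cS$ with $|S'\triangle S|\le B$ satisfies
\[
\Psi(S')\le\Psi(S)-\delta qZ(S)/|U|,
\]
we replace $S$ with $S'$. Since $\gamma(\emptyset)\le2$, we have $\Psi(\emptyset)\le D7^q<8^q$. If $\gamma(S)\le3$, all terms of $\Psi(S')$ are nonnegative, so $\Psi(S')<8^q$ implies $\gamma(S')<3$. Thus $\gamma\le3$ and $\Psi\ge1$ throughout. As $Z\ge\Psi/8$, every step multiplies $\Psi$ by at most $1-\delta/(8|U|)$. There are polynomially many steps, each examining $|U|^{O(B)}$ sets, and all numbers have polynomial length.

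From now on $S$ is the final set, $\gamma=\gamma(S)$, $Z=Z(S)$ and $\lambda_g=(5+g(S))^{q-1}/Z$. The numbers $\lambda_g$ sum to one.

{\em A valid inequality.} With each deviation $g$ we associate an affine function $\varphi_g$ of $t\in\mathbb R^U$. If $g$ is affine, let $\varphi_g(t)=g(t)-g(S)$. If $g$ is of the third kind and $s$ is the incidence vector of $S$, let
\[
\varphi_g(t)=\frac1{N_j}\sum_{\{e,f\}\in\cP_h}\theta_j(\{e,f\})\big(t_fs_e+t_es_f-(1+t_e+t_f)s_es_f\big).
\]
Let also $m_g(t)=(u_j(S)+u_j(t)+2u_j(z))/N_j$, where $j$ is the index of $g$.

Take any $T\in\cS$ that contains no pair, with incidence vector $t$. Take the random list for $S$ and $T$, and put $\Delta_r g=g(S_r)-g(S)$. We claim that
\begin{equation}\label{drift}
\mathbb E\sum_r\Delta_rg\le\varphi_g(T)+12\delta\, m_g(T),\qquad \sum_r|\Delta_rg|\le12\,m_g(T).
\end{equation}
For affine $g$, regular elements contribute exactly their share of $g(T)-g(S)$. Only elements of $S\cup T$ are changed, each at most six times. Together with (\ref{aux}), this gives (\ref{drift}).

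For the third kind, consider a pair $P=\{e,f\}$. Let $\xi$ be the sum over $r$ of the change in the indicator of containing $P$. We compare $\xi$ with
\[
\xi_0=t_fs_e+t_es_f-(1+t_e+t_f)s_es_f.
\]
If $P\not\subseteq S\cup T$, then $\xi=\xi_0=0$. Otherwise, as $P\not\subseteq T$, there are two cases.
\begin{itemize}
\item If $P\subseteq S$, then $\xi_0=-1$ and $\xi\le0$. One element of $P$ is not in $T$. If it is regular, then $\xi\le-1$.
\item If $S\cap P$ has one element, then $\xi_0=1$ and $\xi\le6$. If the other element is regular, then $\xi\le1$.
\end{itemize}
So $\mathbb E\xi\le\xi_0+12\delta$. Moreover, the indicator changes for at most twelve values of $r$. The pairs contained in $S\cup T$ have total $\theta_j$-value at most $u_j(S)+u_j(T)$, and (\ref{drift}) follows.

For $y\ge1$ and $|\Delta|\le\delta/q$ we have
\[
(y+\Delta)^q-y^q\le qy^{q-1}(\Delta+\delta|\Delta|),
\]
because $(1+a)^q\le1+qa+q^2a^2$ when $|qa|\le1$. The algorithm has stopped and the list has at most $|U|$ members. Therefore
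\[
-\delta qZ\le\mathbb E\sum_r(\Psi(S_r)-\Psi(S))\le qZ\,\Phi(T),
\quad\text{where}\quad
\Phi(t)=\sum_g\lambda_g\big(\varphi_g(t)+24\delta\, m_g(t)\big).
\]
The function $\Phi$ is affine and can be computed from $S$. If $\Phi(z)<-\delta$, we return the cut $\Phi(t)\ge-\delta$.

{\em The case $\Phi(z)\ge-\delta$.} We show that $\gamma\le624\delta$, and may assume $\gamma\ge32\delta$. For affine $g$ we have $\varphi_g(z)=-g(S)$. For $g$ of the third kind,
\[
\varphi_g(z)\le\frac{v_{jh}(S)-r_h\theta_{jh}(S)}{N_j}
=-r_hg(S)+\frac{v_{jh}(S)-v_{jh}(z)}{N_j}\le-r_hg(S)+\frac\gamma2.
\]
Since $1\le r_h\le2$, every deviation with $g(S)\ge3\gamma/4$ satisfies $\varphi_g(z)\le-\gamma/4$. The other deviations satisfy $\varphi_g(z)\le11-\gamma/4$, and their coefficients $\lambda_g$ sum to at most
\[
D\Big(\frac{5+3\gamma/4}{5+\gamma}\Big)^{q-1}\le D(1-\gamma/32)^{q-1}\le\delta.
\]
Also $m_g(z)\le6$. Hence $-\delta\le\Phi(z)\le-\gamma/4+11\delta+144\delta$, which gives $\gamma\le624\delta=\eta/(2(J+1))$.

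Inequality (\ref{lin}) is now immediate. Summing the deviations of the third kind gives
\[
\theta_j(S)\le\sum_hv_{jh}(z)/r_h+\eta N_j/2.
\]
Here $v_{jh}(z)=\sum_{\{e,f\}\in\cP_h}2z_ez_f\theta_j(\{e,f\})$, and $1/r_h\le1/(1+z_e+z_f)+1/J$ on $\cP_h$. By (\ref{aux}), the terms $1/J$ contribute at most $\eta u_j(z)/2$. This proves (\ref{quad}).
\eop

When we apply Lemma \ref{round} without mentioning pairs, we mean $\cP=\emptyset$. If in addition $z$ lies in the convex hull of $\cS$, there is no cut and the lemma always returns a set.

\section{Cover that evades matching $M$}\label{cover}

In this section and the next all weights lie in $[0,1]$. We are given a rational vector $x\in\mathbb R^E$ that satisfies, for all distinct $u,v$,
\begin{equation}\label{basic}
x_{uv}\ge0,\qquad \sum_{s}x_{us}\le1,\qquad \sum_sx_{su}\le1,\qquad x_{uv}+x_{vu}\le1.
\end{equation}
Every path set satisfies (\ref{basic}). To {\bf\em separate} $x$ means to find a linear inequality that holds for all path sets and is violated by $x$.

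Let $W_i=w_i(x)$, and fix the parameter $\eta$ of Lemma \ref{round}. In statements about $w_i$, the symbols $\approx$, $\lesssim$ and $\gtrsim$ allow an error of $O(\eta)W_i+O_\eta(\log2k)$, where the constant in $O(\eta)$ is absolute. Every application of Lemma \ref{round} will involve $O(k)$ functions. Those associated with $w_i$ will have value $O(W_i)+O_\eta(\log 2k)$ at the vector being rounded, so its errors have this form.

As in \cite{Pal01}, an {\bf\em inray} of a cycle is an edge that enters it from outside, and an {\bf\em outray} is an edge that leaves it.

\begin{definition}
A loopless directed multigraph is {\bf\em good} if
\begin{itemize}
\item[(i)] all indegrees and outdegrees are at most two, and all total degrees are at most three;
\item[(ii)] any two vertices are joined by at most two edges, counting both directions;
\item[(iii)] no 2-cycle has both an inray and an outray.
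\end{itemize}
\end{definition}

Our goal is to separate $x$ or to build a heavy good multigraph from copies of edges of $G$.

\medskip
{\bf The price of a 2-cycle.} Suppose that a 2-cycle on $u,v$ has an inray at $u$ and an outray at $v$. We can {\bf\em flip} it, that is, replace $(v,u)$ with a second copy of $(u,v)$. We can also delete $(u,v)$. If we flip with probability $t_{uv}$ and delete otherwise, the expected loss in $w_i$ is
\[
\ell_i(u,v)=(1-2t_{uv})\,w_i(u,v)+t_{uv}\,w_i(v,u).
\]
The next fact chooses these probabilities without looking at the weights. Put
\[
p_{uv}=\frac{2x_{uv}x_{vu}}{1+x_{uv}+x_{vu}}\le x_{uv}.
\]

\begin{fact}\label{price}
We can compute numbers $t_{uv}\in[0,1/2]$, depending only on $x$, such that for all $i$
\[
\sum_{(u,v)\in E}\frac{1-x_{vu}}2\,p_{uv}\,\ell_i(u,v)\le\frac3{38}W_i.
\]
\end{fact}

\pf
Let $\kappa=3/38$. Consider two vertices, named so that $a=x_{uv}\ge b=x_{vu}$. If $b=0$, they contribute nothing and we set $t_{uv}=t_{vu}=0$. Otherwise let
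\[
t_{vu}=\frac12,\qquad t_{uv}=t=\min\Big\{\frac12,\ \frac{\kappa(1+a+b)}{a(1-b)}\Big\}.
\]
The coefficients of $w_i(u,v)$ and $w_i(v,u)$ in the sum are, respectively,
\[
\alpha=\frac{ab}{1+a+b}\Big((1-b)(1-2t)+\frac{1-a}2\Big),\qquad
\beta=\frac{ab(1-b)t}{1+a+b}.
\]
The choice of $t$ gives $\beta\le\kappa b$. It remains to show that $\alpha\le\kappa a$.

If $t=1/2$, then $\alpha/a\le b(1-b)/(2+4b)$. This is at most $\kappa$, because $19b^2-13b+3>0$ for all real $b$.

If $t<1/2$, then $\beta=\kappa b$. With $y=a+2b$, the inequality $\alpha\le\kappa a$ becomes
\[
19ab(3-y)\le3y(1+a+b).
\]
We have $0<y\le3/2$, $ab\le y^2/8$ and $a+b\ge2y/3$. So it suffices that $19y(3-y)\le8(3+2y)$, that is, $19y^2-41y+24\ge0$. This holds because $41^2<4\cdot19\cdot24$.
\eop

{\bf The matching.} A matching of $G$ is a set of directed edges no two of which share a vertex. For every $i$ we define three functions on $E$:
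\[
f_i^+(u,v)=x_{vu}w_i(v,u),\qquad f_i^-(u,v)=x_{vu}w_i(u,v),\qquad
\pi_i(s,u)=\sum_{v\notin\{s,u\}}p_{uv}\ell_i(u,v).
\]
They take values in $[0,1]$. Exchanging the names of $u$ and $v$ shows that
\[
f_i^+(x)=f_i^-(x)\le W_i.
\]
Since $\sum_{s\ne v}x_{su}\le1-x_{vu}$, Fact \ref{price} gives $\pi_i(x/2)\le\frac3{38}W_i$.

We apply Lemma \ref{round} to the matchings of $G$, the vector $x/2$ and the functions $w_i,f_i^+,f_i^-,\pi_i$. Every path set is a disjoint union of two matchings, so half of its incidence vector is an average of two matchings. A cut for $x/2$ therefore separates $x$. If no cut is returned, we obtain a matching $M$ with
\begin{equation}\label{matching}
w_i(M)\approx\frac12W_i,\qquad f_i^+(M)\approx f_i^-(M),\qquad \pi_i(M)\lesssim\frac3{38}W_i.
\end{equation}

{\bf The cover.} We construct an undirected graph $G_M$. It has two nodes $v_{in},v_{out}$ for every $v\in V$. For every $(u,v)\in E$ such that neither $(u,v)$ nor $(v,u)$ is in $M$, it has an {\bf\em ordinary edge} $u_{out}v_{in}$, which {\em stands for} $(u,v)$.

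For every $(u,v)\in M$ it has two more nodes $g_u,g_v$, an {\bf\em idle edge} $g_ug_v$ and four {\bf\em half-edges}. The half-edges $g_uu_{out}$ and $g_vv_{in}$ stand for $(u,v)$. The half-edges $g_uu_{in}$ and $g_vv_{out}$ stand for $(v,u)$.

\begin{definition}
A {\bf\em cover that evades $M$} is a matching of $G_M$ that has no idle edges and contains, for each edge of $M$, either zero or two of its four half-edges.
\end{definition}

This is a variant of the notion in \cite{Pal01}. We allow nodes to remain uncovered, and we place half-edges on every edge of $M$.

\begin{fact}
The covers that evade $M$ form a local family.
\end{fact}

\pf
Let $S,T$ be such covers. By adding idle edges, extend them to matchings $\hat S,\hat T$ that cover all nodes $g_u$. Apply the construction from Fact \ref{thin} to $\hat S$ and $\hat T$, with $\delta/4$ in place of $\delta$. From each matching on the list, delete the idle edges and every half-edge that is the only one chosen at its edge of $M$. This gives covers contained in $S\cup T$, and it at most doubles the number of changes.

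Fix $(u,v)\in M$. Each of $\hat S,\hat T$ has at most two edges at $\{g_u,g_v\}$. The graph $\Lambda$ of Fact \ref{thin} now has maximum degree at most two. So an edge of $\hat S$ is removed at most twice and an edge of $\hat T$ is added at most once. Hence at most six members of the list change anything at $\{g_u,g_v\}$.

With probability at least $1-\delta$, none of these at most four edges is in $R$. In that case, whenever the edge of $\hat S$ at $g_u$ is removed, the edge of $\hat T$ at $g_u$ is added, because they lie in the same component of $\Lambda-R$. The same holds at $g_v$. Both nodes stay covered, so no half-edge at them is deleted afterwards, and all four half-edges are regular. Ordinary edges behave as in Fact \ref{thin}.
\eop

Let $z(x)$ assign the value $x_e$ to each ordinary edge or half-edge that stands for $e$. Let $\cP$ consist of the pairs of ordinary edges $\{u_{out}v_{in},\,v_{out}u_{in}\}$ in which $u$ is the head of an edge of $M$ and $v$ is the tail of an edge of $M$. Give such a pair the value $\theta_i=\ell_i(u,v)$.

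Let $u_i^+$ assign to each ordinary edge or half-edge the weight $w_i$ of the edge it stands for. Let $u_i^-$ be $\frac12w_i(e)$ on all four half-edges of each $e\in M$, and zero on ordinary edges. We apply Lemma \ref{round} to the covers that evade $M$, the collection $\cP$ and the vector $z(x)$. We use $u_i^+$ together with $\theta_i$, and $u_i^-$ together with the zero function on $\cP$.

The map $x\mapsto z(x)$ is linear. It sends every path set to a cover that evades $M$ and contains no pair. So a cut again separates $x$. Otherwise we obtain a cover $C$.

From $M$ and $C$ we build a multigraph $H$ on $V$. Each edge of $C$ contributes one copy of the edge it stands for. Each edge of $M$ that has no half-edges in $C$ contributes itself. Thus
\[
w_i(H)=w_i(M)+u_i^+(C)-u_i^-(C).
\]
We have $u_i^+(z(x))\le2W_i$, $u_i^-(z(x))\le w_i(M)$ and
\begin{align*}
u_i^+(z(x))-u_i^-(z(x))&=W_i+\sum_{(u,v)\in M}x_{vu}\big(w_i(v,u)-w_i(u,v)\big)\\
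&=W_i+f_i^+(M)-f_i^-(M).
\end{align*}
The sum in (\ref{quad}) is at most $\pi_i(M)$. Indeed, for a pair on $u,v$ as above, the edge $(s,u)$ of $M$ has $s\ne v$, so $p_{uv}\ell_i(u,v)$ is a term of $\pi_i(s,u)$. By (\ref{matching}),
\begin{equation}\label{weight}
w_i(H)\approx\frac32W_i,\qquad \theta_i(C)\lesssim\frac3{38}W_i.
\end{equation}

\begin{lemma}\label{heavy}
In deterministic polynomial time we can either separate $x$ or find a good multigraph $H'$, consisting of copies of edges of $G$, with $w_i(H')\gtrsim\frac{27}{19}W_i$ for all $i$.
\end{lemma}

\pf
Suppose that $H$ has been constructed. We first check that it satisfies conditions (i) and (ii) for a good multigraph. If $C$ has no half-edge at a vertex $u$, then $u$ has at most one incoming and one outgoing edge from $C$, and at most one edge from $M$. If $C$ has a half-edge at $u$, then $u$ has at most one incoming edge from $u_{in}$, at most one outgoing edge from $u_{out}$, and one edge from the half-edge at its mate. This gives (i). Condition (ii) is clear from the construction.

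Now consider a 2-cycle of $H$ on $u,v$. If $u$ and $v$ are joined by an edge of $M$, its half-edges in $C$ occupy either $u_{out},v_{out}$ or $u_{in},v_{in}$. Then the cycle has no outray or no inray.

Otherwise the cycle comes from two ordinary edges, which occupy all four of these nodes. The only other edges at $u$ and $v$ are then edges of $M$, in their original directions. So the cycle has both an inray and an outray exactly when it comes from a pair of $\cP$. Call such cycles {\em bad}. They are vertex-disjoint.

For each bad cycle, with its inray at $u$ and its outray at $v$, we either flip it or delete $(u,v)$. Both operations preserve (i) and (ii) and destroy the cycle. They change no ray of another 2-cycle. The result $H'$ is therefore good, whichever choices we make.

To choose the cycles to flip, apply Lemma \ref{round} to the family of all sets of bad cycles, with the vector $(t_{uv})$ and the functions $w_i(u,v)$ and $w_i(v,u)$. No cut exists. The loss in $w_i$ is
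\[
\sum_{\rm bad}w_i(u,v)-\sum_{\rm flipped}\big(2w_i(u,v)-w_i(v,u)\big)\approx\sum_{\rm bad}\ell_i(u,v)=\theta_i(C).
\]
By (\ref{weight}), $w_i(H')\gtrsim(\frac32-\frac3{38})W_i=\frac{27}{19}W_i$.
\eop

\section{Path-2-coloring and merging the colors}

A {\bf\em path-2-coloring} of a multigraph is a partition of its edges into two path sets. The following lemma was stated by Kosaraju, Park and Stein \cite{KPS} and proved by Bl\"aser \cite{B1}.

\begin{lemma}\label{kps}
Let a loopless directed graph have no 2-cycles, indegrees and outdegrees at most two, and total degrees at most three. Then it has a path-2-coloring, and one can be found in polynomial time.
\end{lemma}

Contractions similar to those in \cite{Pal01} extend it to good multigraphs.

\begin{fact}\label{color}
A good multigraph can be path-2-colored in polynomial time.
\end{fact}

\pf
We use induction on the number of vertices. If there are no parallel edges and no 2-cycles, Lemma \ref{kps} applies.

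Suppose that there are two copies of $(u,v)$. Delete them and identify $u$ with $v$. The new vertex has indegree and outdegree at most one, and no loop arises. A new 2-cycle uses both edges of this vertex, so it has at most one ray. The smaller multigraph is thus good. Color it and give the two copies different colors. A monochromatic cycle would yield one in the smaller multigraph.

Suppose that there is a 2-cycle on $u,v$. By symmetry, assume that it has no outray. Delete its edges and identify $u$ with $v$. The new vertex has outdegree zero and indegree at most two, so the smaller multigraph is good. Color it. If both $u$ and $v$ have an inray, these get different colors. Hence we can give $(u,v)$ and $(v,u)$ different colors so that each differs from the inray at its head, if there is one. No other cycle passes through $u$ or $v$.
\eop

The next lemma replaces the choice of the heavier color class.

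\begin{lemma}\label{merge}
Let $H'$ be a multigraph with total degrees at most three, given with a path-2-coloring $F_1,F_2$. In deterministic polynomial time we can find a path set $F\subseteq H'$ such that, for all $i$,
\[
w_i(F)\ge\frac{1-\eta}2\,w_i(H')-O_\eta(\log2k).
\]
\end{lemma}

\pf
We define a bipartite graph $\Gamma$ whose vertices are the edges of $H'$. Its edges are called {\em conflicts}. There is a conflict between $e\in F_1$ and $f\in F_2$ if
\begin{itemize}
\item[(a)] $e$ and $f$ have the same tail, or
\item[(b)] $e$ and $f$ have the same head, or
\item[(c)] the head of $f$ is the tail of $e$.
\end{itemize}
Every independent set of $\Gamma$ is a path set. By (a) and (b), its indegrees and outdegrees are at most one. A cycle in it would use both colors, so somewhere an edge of $F_2$ would be followed by an edge of $F_1$. This is excluded by (c).

We claim that $\Gamma$ is thin. An edge of $H'$ is in at most one conflict of each kind, so $\Gamma$ has maximum degree at most three. Charge each conflict of kind (a) to $e$, and each conflict of kind (b) to $f$.

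Consider a conflict of kind (c) at a vertex $v$. Since $v$ has degree at most three, either no edge of $F_2$ leaves $v$ or no edge of $F_1$ enters $v$. In the first case $e$ is in no conflict of kind (a), and we charge $e$. In the second case $f$ is in no conflict of kind (b), and we charge $f$. Every vertex of $\Gamma$ is charged at most once. So no component has more edges than vertices, which proves the claim.

By Fact \ref{thin}, the independent sets of $\Gamma$ form a local family. The vector with all coordinates $1/2$ is the average of the independent sets $F_1$ and $F_2$. Lemma \ref{round}, applied to this vector and the functions $w_i$, returns the required set $F$.
\eop

\section{Computing the tour}

\noindent{\bf Proof of Theorem \ref{many}.}
A function with $\mu_i=0$ can be dropped, unless $\tau_i>0$, in which case no tour meets the targets. We scale every other function and its target so that $\mu_i=1$. Let $X$ be the convex hull of the path sets of $G$, intersected with the half-spaces $w_i(x)\ge\tau_i-1$. If a tour meets the targets, deleting one of its edges gives a point of $X$.

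The polytope $X$ is described by inequalities of polynomial encoding length. For such a polytope, the ellipsoid method with a separation oracle takes polynomial time and either finds a point accepted by the oracle or establishes that the polytope is empty \cite[Chapter 6]{GLS}.

We answer a query $x$ as follows. If $x$ violates (\ref{basic}) or one of the inequalities $w_i(x)\ge\tau_i-1$, we return that inequality. Otherwise we apply Lemma \ref{heavy}. If it separates $x$, we return its inequality, which is valid for $X$. If it returns a multigraph $H'$, we stop the ellipsoid method.

All the answers given are correct answers of a separation oracle for $X$, and we never accept a point. So in polynomial time we either learn that $X$ is empty, and report that no tour meets the targets, or obtain $H'$. In the latter case Fact \ref{color} and Lemma \ref{merge} give a path set $F$ with
\[
w_i(F)\ge\Big(\frac{27}{38}-O(\eta)\Big)W_i-O_\eta(\log2k),\qquad\text{where } W_i\ge\tau_i-1.
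\]
We choose $\eta$ so that the term $O(\eta)$ is at most $\varepsilon$. Since $G$ is complete and the weights are nonnegative, $F$ extends to a tour without any loss.
\eop

\noindent{\bf Proof of Theorem \ref{fixed}.}
Let $\rho=27/38-\varepsilon$, take $c$ from Theorem \ref{many}, and put $L=\lceil4c\log2k\rceil$. If $n<kL+3$, we examine all tours. Otherwise we try every path set $Q$ with at most $kL$ edges.

For each $Q$ we contract its paths. An edge entering a contracted path is an edge to its first vertex, and an edge leaving it is an edge from its last vertex. We run the algorithm of Theorem \ref{many} on the contracted graph, with weights $\min\{w_i(e),w_i(Q)/L\}$ and targets $\tau_i-w_i(Q)$. If it returns a tour, adding $Q$ gives a tour of $G$ whose weight in $w_i$ is at least
\[
w_i(Q)+\rho(\tau_i-w_i(Q))-\frac{c\log2k}L\,w_i(Q)\ \ge\ \rho\tau_i+\Big(\frac34-\rho\Big)w_i(Q)\ \ge\ \rho\tau_i.
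\]

Suppose that a tour $T$ meets the targets. Let $Q$ be the union, over all $i$, of the $L$ edges of $T$ that are heaviest in $w_i$. Every edge $e\in T\setminus Q$ has $w_i(e)\le w_i(Q)/L$ for all $i$. So $T\setminus Q$ meets the new targets in the contracted graph, and the run for this $Q$ returns a tour. If no run returns a tour, we can therefore report that no tour meets the targets.
\eop

\noindent{\bf Proof of Corollary \ref{minmax}.}
Let $d_1,\dots,d_k$ be the length functions and let $\beta\in[n,2n]$. Apply Theorem \ref{many} with $w_i=2-d_i$, $\tau_i=2n-\beta$ and $\varepsilon=10^{-4}$, and write $\rho=27/38-\varepsilon$. Either the optimum exceeds $\beta$, or we obtain a tour all of whose lengths are at most
\[
2n-\rho(2n-\beta)+c\log2k\le(2-\rho)\beta+c\log2k\le1.2896\,\beta+c\log2k.
\]
The optimum is a multiple of $1/N$, where $N$ is a common denominator of the lengths. Binary search over these multiples finds a value $\beta$, not larger than the optimum, for which a tour is returned. As $k$ is polynomially bounded, $c\log2k\le0.0004\,n$ unless $n$ is bounded by a constant. In that case we examine all tours.
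\eop

\noindent{\bf Proof of Theorem \ref{special}.}
We change only the treatment of bad cycles in Lemma \ref{heavy}. If $(u,v)$ has weight zero in all functions, we delete it. Otherwise $w_i(u,v)\ge w_i(v,u)$ for all $i$, and we flip the cycle. No weight is lost, so $w_i(H')\gtrsim\frac32W_i$ by (\ref{weight}). The rest of the proof of Theorem \ref{many} is unchanged.
\eop

\end{document}
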